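\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Pun{\mathbb{P}_{\mathrm{un}}}
\def\calA{\mathcal{A}}
\def\calH{\mathcal{H}}
\def\calI{\mathcal{I}}
\def\calN{\mathcal{N}}
\def\calQ{\mathcal{Q}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\nv{\mathrm{nv}}
\def\da{\mathrm{da}}
\def\one{\mathbf{1}}
\def\convd{\xrightarrow{d}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\KL}{KL}

\title{Safe and Adaptive Aggregation of Any Number of Black-Box Predictions: The Exact Efficiency Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

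\begin{document}
\maketitle

\begin{abstract}
A semi-supervised study can now have far more black-box predictors than gold-standard labels. Shan et al.\ (2025) showed how to aggregate a fixed number $K$ of predictions safely and adaptively. We remove the restriction on $K$ and determine the exact price of doing so. For general estimating equations with $n$ labels, we construct one estimator with three asymptotic guarantees: (i) it is at least as precise as the labeled-only estimator, however fast $K$ grows and whatever the predictions are; (ii) if $\log K=o(n)$, it matches the semiparametric efficiency bound of an analyst who is told which few predictions to use, even when none is perfect; and (iii) if $n^{-1}\log K\to\alpha$, its variance obeys an explicit bound defined through conditional mutual information. A matching local minimax lower bound shows that this guarantee cannot be improved, including its constant. In particular, $\log K=o(n)$ is necessary in (ii). We also give confidence intervals that are asymptotically valid for every $K$ and attain the same bound.
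\end{abstract}

\section{Introduction}

Gold-standard labels are often the costliest part of a study, while unlabeled units and machine-generated guesses of their labels are cheap. Prediction-powered inference (PPI; Angelopoulos et al., 2023a,b) uses these guesses to reduce variance without losing validity. A practitioner rarely has only one guess per unit. Every choice of model, prompt and ensembling rule gives another, and these choices multiply.

Shan et al.\ (2025) proposed SADA, which combines the estimating functions of $K$ predictions with optimal matrix weights. Their main result has two parts. \emph{Safety} (their Theorem 3.1) says that SADA is asymptotically no less precise than the labeled-only estimator. \emph{Adaptivity} (their Theorem 3.2) says that SADA is efficient if some prediction equals the label, or if the predictions are functions of the covariates and one of them reproduces the conditional mean of the score.

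This leaves three questions. First, $K$ is fixed. How large may it be before safety or adaptivity becomes impossible? Second, adaptivity requires an exactly correct prediction. What can be guaranteed when a few imperfect predictions sit among many arbitrary ones? Third, once there are too many predictions to identify the useful ones, how much of their value can still be recovered?

We answer all three. Suppose that $n$ of $N$ units are labeled and that $n^{-1}\log K\to\alpha$. Let $\psi$ be the influence function of the labeled-only estimator of a scalar target. Suppose that some $m$ predictions, combined by some rule, give a variable $W$; neither the predictions nor the rule is known. The smallest variance that can be guaranteed is, to first order,
\begin{equation}\label{eq:intro}
\frac{\var(\psi)}{N}+\Big(\frac1n-\frac1N\Big)\sup\Big\{\E\var(\psi\mid X,U):\ I(Y;W\mid X,U)\le m\alpha\Big\}.
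\end{equation}
Here $X$ is the covariate, $Y$ is the label, $I$ is conditional mutual information, and $U$ ranges over auxiliary random variables. At $\alpha=0$, \eqref{eq:intro} is the semiparametric efficiency bound with $W$ observed. As $\alpha$ grows, it rises to the bound with $X$ alone. It never exceeds the labeled-only variance.

The paper makes three contributions. First, we construct an estimator that attains \eqref{eq:intro} simultaneously for all $m$, all $W$ and all contrasts of a vector parameter. It needs two moments of the true score and no moments of the predictions. Second, we prove the matching lower bound, which locates the threshold for adaptivity at $\log K=o(n)$. Third, we construct confidence intervals that remain valid when the learned aggregate does not converge, as may happen for large $K$. The results concern statistical limits; the general estimator is not computationally efficient.

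\subsection{Related work}

\paragraph{Prediction-powered inference.}
The efficiency bound for a given set of auxiliary variables goes back to Robins et al.\ (1994). Xu et al.\ (2025) develop it for general semi-supervised targets, allow a fixed number of predictions, and attain it under smoothness conditions. Ji et al.\ (2025) and van der Laan and van der Laan (2026) gain efficiency by recalibrating a prediction. Thus full efficiency for fixed $K$ is known, and we include it only for comparison with SADA. Yu et al.\ (2026) use multiple predictions in quantile regression. The closest work with explicit dependence on $K$ is Gu et al.\ (2026), whose analysis of linear mixtures of bounded predictions assumes $n\gtrsim K^2\log n$. Their benchmark is the best mixture of all $K$ predictions; ours is the best function of a few. Kania et al.\ (2026) study the cost of adapting to several predictions in a different problem, testing in the Gaussian sequence model.

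\paragraph{High-dimensional adjustment and aggregation.}
Zhang et al.\ (2019) allow a growing number of covariates in semi-supervised mean estimation, and Zhang and Bradic (2022) allow sparse linear adjustment in high dimensions. In prediction, competing with the best of $K$ functions costs order $n^{-1}\log K$ (Tsybakov, 2003), and Vovk (1998) finds the optimal linear loss bounds for individual sequences. These results already suggest that $\log K=o(n)$ suffices for bounded scores. They do not give the efficiency bound at a given distribution when $\log K$ is of order $n$. To our knowledge, \eqref{eq:intro} and its attainment are new.

\paragraph{Forecasting and information theory.}
We borrow several tools. The aggregation step is defensive forecasting (Levin, 1976; Vovk et al., 2005) against experts who see the forecast (Chernov et al., 2010). Its guarantee resembles multicalibration (H\'ebert-Johnson et al., 2018). Xu and Raginsky (2022) bound Bayesian excess risk by conditional mutual information. Our intervals use the sequential variance stabilization of Luedtke and van der Laan (2016) and the tracking forecast of Mannor et al.\ (2007). The lower bound uses soft covering (Wyner, 1975; Cuff, 2013) and additive secret sharing.

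\subsection{Paper organization}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:method} constructs the estimator and states its guarantees. Section~\ref{sec:ci} gives confidence intervals, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:disc} discusses limitations. The Supplement contains the proofs.

\subsection{Notations}
We write $|v|$ for the Euclidean norm, $v^{\otimes2}=vv^\top$, and $\preceq$ for the positive semi-definite order. For a law $Q$, $Qf=\int f\,dQ$, with $f$ held fixed if it is random. The map $\cl_L$ clips each coordinate to $[-L,L]$. Logarithms are natural unless marked, $x_+=\max(x,0)$, and $\zeta$ is a standard normal variable independent of the data. All random elements take values in standard Borel spaces.

\section{Setup}\label{sec:setup}

Each unit has a covariate $X\in\mathcal X$, a label $Y\in\R$, and predictions $\wh Y_1,\dots,\wh Y_K\in\wh{\mathcal Y}$. The spaces $\mathcal X$ and $\wh{\mathcal Y}$ are fixed compact metric spaces. This covers unbounded Euclidean data by compactification, because we assume no continuity in the data. As in Shan et al.\ (2025), predictions may depend on latent variables. Put $Z=(X,\wh Y_1,\dots,\wh Y_K)$. From $N>n$ independent units with law $Q$, we observe $(Z_i,Y_i)$ for $i\le n$ and $Z_i$ for $i>n$. Write
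\[
\lambda=\frac{N-n}{N},\qquad \Pun g=\frac1{N-n}\sum_{i=n+1}^Ng(Z_i).
\]
Both $N$ and $K$ may depend on $n$, and $n/N\to\pi\in[0,1]$.

The target solves $\E s(X,Y;\theta)=0$ for a given measurable function $s$ with values in $\R^p$, where $\theta\in\R^p$. Let $\wh\theta^\nv$ be the labeled-only estimator, computed from $(X_i,Y_i)_{i\le n}$.

To describe a few useful predictions among arbitrary ones, fix $m\ge0$ and a reference law $P$ of $(X,Y,\wh Y_{1:m})$. For $\kappa\ge0$, let $\calQ_n(P,\kappa)$ consist of all laws $Q$ of $(Z,Y)$ with the following property:
\begin{quote}
for some $S\in\{1,\dots,K\}^m$, the law of $(X,Y,\wh Y_S)$ under $Q$ has a density with respect to $P$ that differs from $1$ by at most $\kappa/\sqrt n$.
\end{quote}
The other predictions are unrestricted. When $m=0$, all predictions are unrestricted. The case $\kappa=0$ fixes the law of the useful part, and $\kappa>0$ adds the local alternatives needed for a minimax statement. The analyst knows none of $P$, $m$, $S$ and $\kappa$.

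Our only assumption concerns the labeled-only problem under $P$.

\begin{assumption}\label{ass}
(i) The map $\theta\mapsto s(X,Y;\theta)$ is continuous from a neighborhood of $\theta^*$ into $L^2(P)$. Its mean vanishes at $\theta^*$ and has a nonsingular derivative $H$ there.
(ii) Let $\psi=-H^{-1}s(X,Y;\theta^*)$. Under sampling from $P$, $\wh\theta^\nv-\theta^*=n^{-1}\sum_{i\le n}\psi_i+o_p(n^{-1/2})$, and a consistent estimator of $H$ based on $(X_i,Y_i)_{i\le n}$ is available.
\end{assumption}

These are the usual conclusions of Z-estimation theory. They do not require $s$ to be differentiable, so they cover quantiles. Put $\Sigma=\var_P(\psi)$. Let $\theta(Q)$ be a root of $\E_Qs(X,Y;\theta)=0$ nearest to $\theta^*$, chosen as a function of the law of $(X,Y)$. It exists for large $n$ by Lemma~\ref{lem:lin}, and it equals $\theta^*$ when $\kappa=0$.

\section{Defensive aggregation for inference}\label{sec:method}

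Reserve the first $n_0$ labeled units as a pilot sample, and let $\calI=\{n_0+1,\dots,n\}$. For $t\in\calI$, let $g_t$ be an $\R^p$-valued function of $z$ built from the labeled units before $t$. Consider the family
\begin{equation}\label{eq:family}
\wh\theta(g)=\wh\theta^\nv+\frac\lambda n\sum_{t\in\calI}\{\Pun g_t-g_t(Z_t)\}.
\end{equation}
Its variance is controlled by the cumulative error of $g_t(Z_t)$ as a forecast of $\psi_t$.

\begin{proposition}\label{prop:var}
Let $\phi$ be a square-integrable function of $(Z,Y)$, and suppose that each $g_t(Z_t)$ is square integrable. Then
\[
T(\phi,g)=\frac1{\sqrt n}\sum_{t\in\calI}\big[\phi_t-Q\phi+\lambda\{\Pun g_t-g_t(Z_t)\}\big]
\]
has mean zero and
\[
\var\{T(\phi,g)\}\preceq\frac1n\sum_{t\in\calI}\E\big[(1-\lambda)\phi_t^{\otimes2}+\lambda\{\phi_t-g_t(Z_t)\}^{\otimes2}\big].
\]
Both statements also hold conditionally on the pilot sample.
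\end{proposition}

We obtain $g_t$ from a probability forecast of the label and the score. A collection of tests bets against this forecast, and the forecast is chosen so that their total capital stays bounded.

\paragraph{Step 1: pilot and rounding.}
Let $n_0=\lceil\sqrt n\rceil$ and $M=\lceil\log n\rceil$. Let $[\,\cdot\,]$ round each coordinate toward zero onto $\{j/M:j\in\mathbb Z,\ |j|\le M^2\}$. Compute the labeled-only estimators $\wt\theta$ and $\wt H$ on the pilot sample, and set
\[
\wt\psi(x,y)=[-\wt H^{-1}s(x,y;\wt\theta)],\qquad \wt\psi_t=\wt\psi(X_t,Y_t),\qquad A_t=([Y_t],\wt\psi_t).
\]
Take $\wt\psi=0$ if $\wt H$ is singular. Then $A_t$ lies in a finite grid $\calA_n\subset\calA=[-\infty,\infty]^{1+p}$. Write its points as $a=(a_0,a_1)$ with $a_1\in\R^p$. A forecast is a probability distribution $u$ on $\calA_n$. We view it as a point of $\mathcal P(\calA)$, the compact space of laws on $\calA$ with the weak topology.

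\paragraph{Step 2: tests.}
For each $k\ge0$, fix a sequence $f_{k,1},f_{k,2},\dots$ that is dense, in the uniform norm, among the continuous functions on $\mathcal P(\calA)\times\mathcal X\times\wh{\mathcal Y}^k\times\calA$. For $0\le k\le n$, $S\in\{1,\dots,K\}^k$ and $1\le j\le n$, the test $e=(S,j)$ has payoff function and initial capital
\[
f_e(u,z,a)=f_{k,j}(u,x,\wh y_S,a),\qquad w_{e,n_0}=2^{-k-j-2}K^{-k}.
\]
One further test, $e=0$, has $f_0(u,z,a)=-n^{-1/2}|a_1|^2$ and $w_{0,n_0}=1/2$. The initial capitals sum to at most one. Define
\[
r_e(u,z,a)=\frac{\exp f_e(u,z,a)}{\int\exp f_e(u,z,a')\,u(da')}.
\]

\paragraph{Step 3: forecasts.}
Enumerate the forecasts with rational probabilities. For $t\in\calI$, let $u_t(z)$ be the first $u$ in this list such that
\begin{equation}\label{eq:defensive}
\sum_ew_{e,t-1}r_e(u,z,a)\le\Big(1+\frac1n\Big)\sum_ew_{e,t-1}\qquad\text{for all }a\in\calA_n.
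\end{equation}
Lemma~\ref{lem:fixed} shows that one exists. Set
\[
U_t=u_t(Z_t),\qquad w_{e,t}=w_{e,t-1}r_e(U_t,Z_t,A_t),\qquad g_t(z)=\int a_1\,u_t(z)(da).
\]
The \emph{defensive aggregation} estimator $\wh\theta^\da$ is \eqref{eq:family} with these $g_t$.

A test that reads $m$ predictions starts with capital of order $K^{-m}$. Its log capital can therefore grow by at most about $m\log K/n$ per label. The best growth rate available to such tests is the information that these predictions carry about the label beyond the forecast. This is the source of the constraint in \eqref{eq:intro}.

\subsection{Illustration with mean estimation}

Let the label and the predictions be binary, with no covariates, and let $\theta^*=\E Y$. Suppose that one prediction is perfect. Here a version of the halving algorithm (Littlestone, 1988; Vovk, 1998) can replace Steps 1--3. Among the predictions that match the first $t-1$ labels, let $p_t(z)$ be the fraction that equal $1$ at $z$. Take $n_0=0$ and
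\[
g_t(z)=\min\Big\{1,\ \tfrac12\sqrt{-\log_2\{1-p_t(z)\}}\Big\}.
\]

\begin{proposition}\label{prop:binary}
In this example, for all $n$, $N$ and $K$, the estimator \eqref{eq:family} based on the labeled sample mean is unbiased, and
\[
\var\{\wh\theta(g)\}\le\frac{\var(Y)}N+\Big(\frac1n-\frac1N\Big)\frac{\log_2K}{4n}.
\]
If $\theta^*=1/2$, $m=1$ and $W=Y$, the supremum in \eqref{eq:intro} equals $\frac14\min(1,\alpha/\log2)$.
\end{proposition}

The full-data variance $\var(Y)/N$ is thus attained to first order when $N\log K=o(n^2)$. For balanced labels and $K=2^{bn}$ with $0\le b\le1$, the estimator keeps a fraction $1-b$ of the gain from a known perfect prediction. Theorem~\ref{thm:lower} shows that no estimator can guarantee a larger fraction asymptotically.

\subsection{Theoretical guarantees}

Let $W$ be any random element jointly distributed with $(X,Y)$ under the reference law. For $c\in\R^p$ and $\beta\in[0,\infty]$, define
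\begin{align*}
V_c(\beta;W)&=\sup\big\{\E\var(c^\top\psi\mid X,U):\ I(Y;W\mid X,U)\le\beta\big\},\\
\sigma_c^2(\beta;W)&=\pi\,c^\top\Sigma c+(1-\pi)V_c(\beta;W).
\end{align*}
The supremum is over all joint laws of $(X,Y,W,U)$ with the given law of $(X,Y,W)$.

\begin{proposition}\label{prop:V}
Write $V=V_c(\,\cdot\,;W)$ and $\Delta=V(\infty)-V(0)$.
\begin{enumerate}
\item[(i)] $V$ is nondecreasing and concave, with $V(0)=\E\var(c^\top\psi\mid X,W)$ and $V(\infty)=\E\var(c^\top\psi\mid X)$.
\item[(ii)] $V(\log j)\ge V(\infty)-\Delta/j$ for every integer $j\ge1$. Consequently, $V(\beta)\ge V(0)+\frac12\Delta\min(1,\beta/\log2)$.
\item[(iii)] If $Y$ is binary and $c^\top\psi(X,1)\ne c^\top\psi(X,0)$ almost surely, then $V(\beta)<V(\infty)$ if and only if $\beta<I(Y;W\mid X)$.
\end{enumerate}
\end{proposition}

The first theorem places no condition on $K$ or on the predictions.

\begin{theorem}[Safety]\label{thm:safe}
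Let Assumption~\ref{ass} hold. For any sequence $K$, any $m\ge0$, $\kappa\ge0$ and $Q_n\in\calQ_n(P,\kappa)$,
\[
\sqrt n\{\wh\theta^\da-\theta(Q_n)\}=T_n+o_p(1),
\]
where $\E T_n=0$ and
\[
\var(T_n)\preceq\pi\Sigma+(1-\pi)\E\var(\psi\mid X)+o(1)I_p\preceq\Sigma+o(1)I_p .
\]
\end{theorem}

Call $W$ an \emph{aggregate} under $P$ if $W=F(X,\wh Y_{1:m})$ for some measurable $F$. The tuple $\wh Y_{1:m}$ is itself an aggregate.

\begin{theorem}[Adaptivity]\label{thm:adapt}
In the setting of Theorem~\ref{thm:safe}, let $m\ge1$ and $n^{-1}\log K\to\alpha\in[0,\infty]$.
\begin{enumerate}
\item[(i)] For every $c\in\R^p$ and every aggregate $W$,
\[
\limsup_n\ c^\top\var(T_n)c\le\sigma_c^2(m\alpha;W).
\]
\item[(ii)] If $\log K=o(n)$, then $\var(T_n)\preceq\pi\Sigma+(1-\pi)\E\var(\psi\mid X,\wh Y_{1:m})+o(1)I_p$.
\item[(iii)] If $K$ and the law of $(Z,Y)$ do not depend on $n$, then
\[
\sqrt n(\wh\theta^\da-\theta^*)\convd\calN\{0,\ \pi\Sigma+(1-\pi)\E\var(\psi\mid Z)\}.
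\]
\end{enumerate}
\end{theorem}

Because $Q_n$ is an arbitrary sequence, the variance bounds are uniform over the location of the useful predictions and the behavior of all the others.

\begin{remark}[Comparison with SADA]
Part (iii) is the setting of Shan et al.\ (2025). Let $\Pi\psi$ be the linear projection of $\psi$ on the centered scores $s(X,\wh Y_k;\theta^*)$, $k\le K$. The SADA covariance is $\pi\Sigma+(1-\pi)\var(\psi-\Pi\psi)$. It exceeds ours by $(1-\pi)\var\{\E(\psi\mid Z)-\Pi\psi\}\succeq0$. Part (iii) therefore gives the guarantees of their Theorems 3.1 and 3.2(ii), without requiring any prediction to reproduce a conditional mean. It also gives their Theorem 3.2(i) when $\pi>0$.
\end{remark}

\begin{remark}[A perfect prediction when $\pi=0$]
In the setting of part (iii), add the following check. If a prediction matches all $n$ labels, treat it as the label and apply the labeled-only estimator to all $N$ units. With probability tending to one, only perfect predictions pass. The result then equals the full-data estimator if a perfect prediction exists, and $\wh\theta^\da$ otherwise. This gives the $\sqrt N$ rate for every $N$.

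Plug-in SADA has this rate only for restricted $N$. For the mean with $K=1$ and $\wh Y_1=Y$ Gaussian, it differs from the full-data mean $\bar Y_N$ by $(s_n^2/s_N^2-1)(\bar Y_N-\bar Y_n)$, where $s_n^2$ and $s_N^2$ are the empirical variances. When $\pi=0$ this term has exact order $1/n$, so it is negligible only if $N=o(n^2)$.
\end{remark}

\section{Confidence intervals}\label{sec:ci}

When $K$ grows, the forecasts need not converge, and we do not claim that $T_n$ is asymptotically normal. Reweighting restores a normal pivot. Fix $c\in\R^p$ and a small constant $\sigma_0>0$. Put $n_1=n-n_0$, $\varphi_t=c^\top\wt\psi_t$ and $\gamma_t=c^\top g_t$. All sums in this section are over $\calI$. Starting from $v_{n_0+1}=M^{-2}$, define
\begin{gather*}
d_t=M^{-2}+(1-\lambda)\varphi_t^2+\lambda\{\varphi_t-\gamma_t(Z_t)\}^2,\qquad v_{t+1}=v_t+n^{-1/2}(d_t-v_t),\\
\omega_t=v_t^{-1/2}\,\one\Big\{\sum_{i<t}\omega_i<n_1/\sigma_0\Big\},\qquad \wh\sigma=n_1\Big/\sum_t\omega_t .
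\end{gather*}
With $\bar\varphi=n_1^{-1}\sum_t\varphi_t$ and $\bar\gamma=n^{-1}\sum_t\omega_t\gamma_t$, let
\begin{gather*}
\wh D_t=\varphi_t-\bar\varphi+\lambda\{\Pun\gamma_t-\gamma_t(Z_t)\},\qquad
\wh J=\frac1n\sum_t\omega_t^2\wh D_t^2+\lambda(1-\lambda)\Pun(\bar\gamma-\Pun\bar\gamma)^2,\\
\check\vartheta=c^\top\wh\theta^\nv+\frac{\wh\sigma}n\sum_t\omega_t\wh D_t+\wh\sigma\sqrt{(1-\wh J)_+/n}\;\zeta .
\end{gather*}
The last term uses one auxiliary normal draw to bring the variance of the pivot up to one.

\begin{theorem}[Valid inference]\label{thm:ci}
In the setting of Theorem~\ref{thm:safe},
\[
\sqrt n\{\check\vartheta-c^\top\theta(Q_n)\}/\wh\sigma\convd\calN(0,1),\qquad \wh\sigma^2\le\max(\sigma_0^2,c^\top\Sigma c)+o_p(1).
\]
In the setting of Theorem~\ref{thm:adapt}(i), $\wh\sigma^2\le\max\{\sigma_0^2,\sigma_c^2(m\alpha;W)\}+o_p(1)$.
\end{theorem}

Hence the Wald interval with center $\check\vartheta$ and standard error $\wh\sigma/\sqrt n$ has asymptotically nominal coverage for any number of arbitrary predictions.

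\section{Optimality}\label{sec:lower}

Let $\ell:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing, for example a truncated square. For any sequence of possibly randomized estimators $\wh\vartheta$, define
\[
\mathcal R(\wh\vartheta;P)=\sup_{\kappa\ge0}\ \liminf_n\ \sup_{Q\in\calQ_n(P,\kappa)}\E_Q\,\ell\big(\sqrt n\,|\wh\vartheta-c^\top\theta(Q)|\big).
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let Assumption~\ref{ass} hold, $K\ge m\ge1$, and $n^{-1}\log K\to\alpha\in[0,\infty]$.
\begin{enumerate}
\item[(i)] For every $P$ and every $\wh\vartheta$, $\ \mathcal R(\wh\vartheta;P)\ge\E\ell\{\sigma_c(\alpha;\wh Y_{1:m})|\zeta|\}$.
\item[(ii)] Let $0<\alpha<\infty$ and let $\wh{\mathcal Y}$ be uncountable. Take any law of $(X,Y,W)$ and any $0<\sigma<\sigma_c(m\alpha;W)$. There is a reference law $P$ with an aggregate $W$ such that $(X,Y,W)$ has the given law and $\mathcal R(\wh\vartheta;P)\ge\E\ell(\sigma|\zeta|)$ for every $\wh\vartheta$.
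\end{enumerate}
\end{theorem}

Theorem~\ref{thm:ci}, applied along nearly least favorable sequences $Q_n$, gives
\[
\mathcal R(\check\vartheta;P)\le\E\ell\big[\max\{\sigma_0,\sigma_c(m\alpha;W)\}\,|\zeta|\big].
\]
Since $\sigma_0$ is arbitrary, for $m=1$ we obtain at every $P$ the identity
\[
\inf_{\wh\vartheta}\mathcal R(\wh\vartheta;P)=\E\ell\{\sigma_c(\alpha;\wh Y_1)|\zeta|\}.
\]
For general $m$, part (ii) shows that $\sigma_c^2(m\alpha;W)$ is the best guarantee that depends only on the law of $(X,Y,W)$. In particular, the factor $m$ cannot be reduced.

Two thresholds follow when $\pi<1$. Suppose that the useful predictions improve on the covariates, so that $\Delta>0$. By Proposition~\ref{prop:V}(ii), the bound in Theorem~\ref{thm:adapt}(ii) can be guaranteed if and only if $\alpha=0$. For a binary label as in Proposition~\ref{prop:V}(iii), a single useful prediction yields a guaranteed improvement on the covariates if and only if $\alpha<I(Y;\wh Y_1\mid X)$. For example, take balanced labels, no covariates, and a prediction with symmetric error rate $0.1$. Part of its value can be recovered up to $K\approx2^{0.531n}$, and none can be guaranteed beyond that.

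\section{Discussion}\label{sec:disc}

Safety places no limit on the number of predictions. Full adaptivity to a few useful ones lasts exactly while $\log K=o(n)$. Beyond that range, \eqref{eq:intro} describes the loss.

The results have limits. Except for Propositions~\ref{prop:var} and~\ref{prop:binary}, the guarantees are asymptotic. They are uniform over the remaining predictions but not over the reference law, so $X$ is best thought of as low-dimensional. The general estimator enumerates tuples and solves a fixed-point problem, and an efficient implementation remains open. For $m\ge2$ and a specified law of the whole tuple, we locate the minimax variance between $\sigma_c^2(\alpha;\wh Y_{1:m})$ and $\sigma_c^2(m\alpha;\wh Y_{1:m})$ but do not determine it at every such law. Finally, we have treated inference only, and not the excess-risk problem also studied by Shan et al.\ (2025).

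\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023a). Prediction-powered inference. \emph{Science}, 382:669--674.

Angelopoulos, A. N., Duchi, J. C., and Zrnic, T. (2023b). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

Chernov, A., Kalnishkan, Y., Zhdanov, F., and Vovk, V. (2010). Supermartingales in prediction with expert advice. arXiv:1003.2218.

Cuff, P. (2013). Distributed channel synthesis. \emph{IEEE Trans. Inform. Theory}, 59:7071--7096.

Dupuis, P. and Ellis, R. S. (1997). \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.

Gu, Y., Kong, L., and Xia, D. (2026). Prediction-powered inference by mixture of experts. arXiv:2604.27892.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

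H\'ebert-Johnson, \'U., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}.

Ji, W., Lei, L., and Zrnic, T. (2025). Predictions as surrogates: Revisiting surrogate outcomes in the age of AI. arXiv:2501.09731.

Kania, L., Chakraborty, A., Kennedy, E., Wasserman, L., and Balakrishnan, S. (2026). Optimal inference with black-box predictions. arXiv:2608.10155.

Levin, L. A. (1976). Uniform tests of randomness. \emph{Soviet Math. Dokl.}, 17:337--340.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.}, 44:713--742.

Mannor, S., Shamma, J. S., and Arslan, G. (2007). Online calibrated forecasts: Memory efficiency versus universality for learning in games. \emph{Machine Learning}, 67:77--115.

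Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.}, 89:846--866.

Shan, J., Chen, Z., Dong, Y., Wang, Y., and Zhao, J. (2025). SADA: Safe and adaptive aggregation of multiple black-box predictions in semi-supervised learning. arXiv:2509.21707.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In \emph{COLT}.

van der Laan, L. and van der Laan, M. (2026). Calibeating prediction-powered inference. arXiv:2604.21260.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vovk, V. (1998). A game of prediction with expert advice. \emph{J. Comput. System Sci.}, 56:153--173.

Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. In \emph{AISTATS}.

Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, 21:163--179.

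Xu, A. and Raginsky, M. (2022). Minimum excess risk in Bayesian learning. \emph{IEEE Trans. Inform. Theory}, 68. arXiv:2012.14868.

Xu, Z., Witten, D., and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

Yu, J., Shan, J., and Wang, L. (2026). Optimal multiple-prediction-powered inference for convolution-smoothed quantile regression. arXiv:2612.01588.

Zhang, A., Brown, L. D., and Cai, T. T. (2019). Semi-supervised inference: General theory and estimation of means. \emph{Ann. Statist.}, 47:2538--2566.

Zhang, Y. and Bradic, J. (2022). High-dimensional semi-supervised learning: In search of optimal inference of the mean. \emph{Biometrika}, 109:387--403.

\endgroup

\clearpage
\section*{SUPPLEMENT}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

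\section{Standard results}\label{sec:tools}

Besides Brouwer's fixed-point theorem, we use the following three results.

\paragraph{Donsker--Varadhan formula} (Dupuis and Ellis, 1997, Lemma 1.4.3). For laws $\rho,\rho'$ on a compact metric space, $\KL(\rho\|\rho')=\sup_f\{\rho f-\log\rho'(\exp f)\}$, where $f$ ranges over continuous functions.

\paragraph{Martingale central limit theorem} (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it). Suppose that a square-integrable martingale difference array satisfies the conditional Lindeberg condition and that its conditional variances sum to $1+o_p(1)$. Then its row sums converge in law to $\calN(0,1)$.

\paragraph{Local asymptotic minimax theorem} (van der Vaart and Wellner, 1996, Theorem 3.11.5). Consider experiments indexed by $h\in\R$. Suppose that, under $h=0$, the log likelihood ratios are $h\Delta_n-h^2\mathcal J/2+o_p(1)$, with $\Delta_n\convd\calN(0,\mathcal J)$ and $\mathcal J>0$. Suppose that the targets satisfy $\sqrt n(\vartheta_{n,h}-\vartheta_{n,0})\to h\dot\vartheta$. Then, for $\ell$ as in Section~\ref{sec:lower} and any estimators,
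\[
\sup_{\calH\subset\R\text{ finite}}\liminf_n\max_{h\in\calH}\E_h\ell(\sqrt n|\wh\vartheta-\vartheta_{n,h}|)\ge\E\ell(|\dot\vartheta|\mathcal J^{-1/2}|\zeta|).
\]
Randomized estimators are included by adjoining an independent uniform variable.

\section{Proof of Proposition~\ref{prop:var}}

Put $\bar g=n^{-1}\sum_{t\in\calI}g_t$. Then
\begin{equation}\label{eq:split}
T(\phi,g)=\frac1{\sqrt n}\sum_{t\in\calI}\{\phi_t-\lambda g_t(Z_t)-Q(\phi-\lambda g_t)\}+\lambda\sqrt n(\Pun-Q)\bar g .
\end{equation}
The first term is a sum of martingale differences. Given the labeled data, the second has mean zero and variance
\[
\frac{\lambda^2n}{N-n}\var_Q(\bar g)=\lambda(1-\lambda)\var_Q(\bar g)\preceq\frac{\lambda(1-\lambda)}n\sum_{t\in\calI}Qg_t^{\otimes2},
\]
by Jensen's inequality. The two terms are uncorrelated. Bound the variance of each martingale difference by $\E Q(\phi-\lambda g_t)^{\otimes2}$ and use the identity
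\begin{equation}\label{eq:identity}
(\phi-\lambda g)^{\otimes2}+\lambda(1-\lambda)g^{\otimes2}=(1-\lambda)\phi^{\otimes2}+\lambda(\phi-g)^{\otimes2}.
\end{equation}
The argument is unchanged by conditioning on the pilot sample. \qed

\section{Proof of Proposition~\ref{prop:binary}}

For $g\in[0,1]$ and $d=2g-1$,
\[
2^{-4g^2}+2^{-4(1-g)^2}=2^{-d^2}\cosh(2d\log2)\ge1.
\]
Indeed, $x\mapsto\log\cosh\sqrt x$ is concave, so $\log\cosh(2d\log2)\ge d^2\log(17/8)\ge d^2\log2$. It follows that, for $q\in[0,1]$ and $g=\min\{1,\frac12\sqrt{-\log_2(1-q)}\}$,
\begin{equation}\label{eq:halving}
g^2\le-\tfrac14\log_2(1-q),\qquad(1-g)^2\le-\tfrac14\log_2q .
\end{equation}
Let $K_t$ be the number of predictions that match the first $t$ labels. Then $K_0=K$ and $K_n\ge1$. By \eqref{eq:halving}, $\{Y_t-g_t(Z_t)\}^2\le\frac14\log_2(K_{t-1}/K_t)$, and these bounds sum to at most $\frac14\log_2K$. Apply Proposition~\ref{prop:var} to $Y-\theta^*$ and $g_t-\theta^*$.

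For the last claim, let $\eta$ be the binary entropy function. By \eqref{eq:halving},
\[
q(1-q)\le q(1-g)^2+(1-q)g^2\le\eta(q)/(4\log2).
\]
Taking $q=\E(Y\mid U)$ gives $\E\var(Y\mid U)\le I(Y;Y\mid U)/(4\log2)$. Also $\E\var(Y\mid U)\le1/4$. The stated value is attained by letting $U$ be an erasure symbol with probability $\min(1,\alpha/\log2)$, independently of $Y$, and $U=Y$ otherwise. \qed

\section{Proof of Proposition~\ref{prop:V}}

Write $\psi$ for $c^\top\psi$.

\emph{Part (i).} Monotonicity is immediate. Given $U_1,U_2$ and an independent coin $J$, the choice $U=(J,U_J)$ averages both the objective and the information. This gives concavity. If $I(Y;W\mid X,U)=0$, then
\[
\E\var(\psi\mid X,U)=\E\var(\psi\mid X,U,W)\le\E\var(\psi\mid X,W),
\]
with equality for $U=W$. For every $U$, the objective is at most $\E\var(\psi\mid X)$, with equality for constant $U$.

\emph{Part (ii).} Let $J$ be uniform on $\{1,\dots,j\}$ and independent of $(X,Y,W)$. Let $U=(W_1,\dots,W_j)$, where $W_J=W$ and the other entries are independent draws from the law of $W$ given $X$. Given $X$, the entries of $U$ are i.i.d., and $J$ is independent of $(X,U)$. Since $(U,J)$ determines $W$, we have $I(Y;W\mid X,U)\le\log j$. With $\mu(X,W)=\E(\psi\mid X,W)$,
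\[
\E(\psi\mid X,U)=j^{-1}\sum_{i\le j}\mu(X,W_i).
\]
The conditional variance of this average given $X$ has mean $\Delta/j$. Hence $\E\var(\psi\mid X,U)=V(\infty)-\Delta/j$. The second inequality follows from $j=2$ and part (i).

\emph{Part (iii).} If $\beta\ge I(Y;W\mid X)$, a constant $U$ is feasible. Conversely, suppose $V(\beta)=V(\infty)$. Then there are feasible $U_j$ with
\[
\E\big[\{\psi(X,1)-\psi(X,0)\}^2\{\E(Y\mid X,U_j)-\E(Y\mid X)\}^2\big]\to0.
\]
The first factor is almost surely positive and has a fixed law, so the second tends to zero in probability. Uniform continuity of the binary entropy gives $I(Y;U_j\mid X)\to0$. By the chain rule,
\[
I(Y;W\mid X)\le I(Y;U_j\mid X)+I(Y;W\mid X,U_j)\le\beta+o(1).\qquad\qed
\]

\section{Proofs of Theorems~\ref{thm:safe} and~\ref{thm:adapt}}

Write $Q=Q_n$, and let $S=S_n$ be a tuple as in the definition of $\calQ_n(P,\kappa)$. Let $\ave$ denote the average over $t\in\calI$. We take $n$ large enough that $\kappa/\sqrt n\le1$.

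\begin{lemma}\label{lem:lin}
For large $n$, $\theta(Q)$ exists, and $\theta(Q)=\theta^*+Q\psi+o(n^{-1/2})$. Moreover,
\begin{equation}\label{eq:lin}
\sqrt n\{\wh\theta^\nv-\theta(Q)\}=n^{-1/2}\sum_{t\in\calI}(\psi_t-Q\psi)+o_p(1).
\end{equation}
There are $\delta_n\to0$ and events $\mathcal G_n$, determined by the pilot sample and of probability tending to one, on which $Q|\wt\psi-\psi|^2\le\delta_n$.
\end{lemma}

\begin{proof}
On the ball $|\theta-\theta^*|\le(\kappa P|\psi|+1)/\sqrt n$, Assumption~\ref{ass}(i) and the density bound give, uniformly,
\[
\theta-H^{-1}Qs(\cdot\,;\theta)=\theta^*+Q\psi+o(n^{-1/2}).
\]
Since $|Q\psi|\le\kappa P|\psi|/\sqrt n$, the left side maps the ball continuously into itself. Brouwer's theorem gives a root, and every root in the ball has the stated expansion.

The likelihood ratio of $(X_i,Y_i)_{i\le n}$ under $Q$ relative to $P$ has second moment at most $(1+\kappa^2/n)^n\le\exp(\kappa^2)$. By the Cauchy--Schwarz inequality, Assumption~\ref{ass}(ii) therefore remains true under $Q$, for the pilot estimators as well. The pilot units contribute variance $O(n_0/n)$ to the normalized sum. This proves \eqref{eq:lin}.

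For any function $\phi$, with norms in $L^2(P)$,
\[
\|[\phi]-\psi\|\le\sqrt p/M+\|\phi-\psi\|+\|\cl_M\psi-\psi\|.
\]
Take $\phi=-\wt H^{-1}s(\cdot\,;\wt\theta)$. The right side is $o_p(1)$, and the density of $(X,Y)$ under $Q$ is at most $2$. This gives the last claim.
\end{proof}

\begin{lemma}\label{lem:fixed}
The forecast $u_t(z)$ exists and is measurable in $z$ and the earlier data. For every data set and every test $e$,
\begin{equation}\label{eq:capital}
\sum_{t\in\calI}\log r_e(U_t,Z_t,A_t)\le1-\log w_{e,n_0}.
\end{equation}
Also, with a deterministic $o(1)$,
\begin{equation}\label{eq:second}
\ave|g_t(Z_t)|^2\le\ave\int|a_1|^2\,U_t(da)\le\ave|\wt\psi_t|^2+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and $z$, and put $R(u,a)=\sum_ew_{e,t-1}r_e(u,z,a)/\sum_ew_{e,t-1}-1$. This function is continuous in $u$, and $\sum_au(a)R(u,a)=0$. The map
\[
u\mapsto\{u+R(u,\cdot)_+\}\Big/\Big\{1+\sum_aR(u,a)_+\Big\}
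\]
of the simplex has a fixed point $u^*$. At this point, $R(u^*,a)_+=u^*(a)\sum_{a'}R(u^*,a')_+$. Multiplying by $R(u^*,a)$ and summing over $a$ gives $\sum_aR(u^*,a)_+^2=0$. Thus $R(u^*,\cdot)\le0$, and all rational forecasts near $u^*$ satisfy \eqref{eq:defensive}. Selecting the first one in a countable list is measurable.

The final total capital is at most $(1+1/n)^n\le\exp(1)$. This gives \eqref{eq:capital}.

Using $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, $\log y\le y-1$, and $|a_1|^2\le pM^2$, we get
\[
\log r_0(U_t,Z_t,A_t)\ge n^{-1/2}\Big\{\int|a_1|^2U_t(da)-|\wt\psi_t|^2\Big\}-\frac{p^2M^4}{2n}.
\]
Insert this in \eqref{eq:capital} to obtain the second inequality in \eqref{eq:second}. The first is Jensen's inequality.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:key}
Let $\wh R_n=\ave\{\psi_t-g_t(Z_t)\}^{\otimes2}$. Set $\beta=\infty$, or, in the setting of Theorem~\ref{thm:adapt}, $\beta=m\alpha$. Then for every $c$,
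\[
c^\top\wh R_nc\le V_c(\beta;\wh Y_{1:m})+o_p(1),\qquad
\limsup_n\E(\one_{\mathcal G_n}c^\top\wh R_nc)\le V_c(\beta;\wh Y_{1:m}).
\]
The first statement also holds with $\wt\psi_t$ in place of $\psi_t$.
\end{lemma}

\begin{proof}
\emph{Step 1: passing to a limit.} Lemma~\ref{lem:lin}, the density bound and the weak law of large numbers give the following three limits in probability:
\begin{enumerate}
\item[(a)] $\ave|\wt\psi_t-\psi_t|^2\to0$;
\item[(b)] $\ave|\psi_t|^2\to P|\psi|^2$;
\item[(c)] the empirical law of $(X_t,\wh Y_{S,t},A_t)$ converges weakly to the law of $(X,\wh Y_{1:m},(Y,\psi))$ under $P$.
\end{enumerate}
For (c), apply Chebyshev's inequality to a countable dense family of continuous functions of $(X_t,\wh Y_{S,t},Y_t,\psi_t)$. Then replace $(Y_t,\psi_t)$ by $A_t$, using (a) and uniform continuity.

Place all samples on one probability space. Every subsequence has a further subsequence along which (a)--(c) hold almost surely. Fix an outcome where they hold. Let $\rho_n$ be the empirical law of $(U_t,X_t,\wh Y_{S,t},A_t)$. It lives on a fixed compact metric space. It therefore suffices to show that, along any subsequence with $\rho_n\to\rho$ weakly, $c^\top\wh R_nc$ converges to a value at most $V_c(\beta;\wh Y_{1:m})$.

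Let $(U,X,W,A)\sim\rho$. By (c), $A=(Y,\psi(X,Y))$ almost surely, with $(X,Y,W)\sim P$.

\emph{Step 2: the information constraint.} Let $\rho'$ have the same law of $(U,X,W)$ as $\rho$, but draw $A$ from $U$ given these variables. For continuous $f$, the function
\[
\Lambda_f(u,x,w,a)=f(u,x,w,a)-\log\int\exp f(u,x,w,a')\,u(da')
\]
is continuous, and $f\mapsto\Lambda_f$ is $2$-Lipschitz in the uniform norm. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\rho f-\log\rho'(\exp f)\le\rho\Lambda_f .
\end{equation}

Apply \eqref{eq:capital} to the tests with the empty tuple, whose initial capitals do not depend on $K$ or $n$. Dividing by $|\calI|$ and using density gives $\rho\Lambda_f\le0$ for every continuous $f$ that does not depend on $w$. By \eqref{eq:jensen} and the Donsker--Varadhan formula, $(U,X,A)$ has the same law under $\rho$ and $\rho'$. That is,
\begin{equation}\label{eq:calib}
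U\text{ is the conditional law of }A\text{ given }(X,U).
\end{equation}

If $\beta=m\alpha<\infty$, apply \eqref{eq:capital} also to the tests $(S,j)$. It gives
\[
\rho_n\Lambda_{f_{m,j}}\le\{1+(m+j+2)\log2+m\log K\}/|\calI|\to m\alpha .
\]
The same argument now yields $\KL(\rho\|\rho')\le m\alpha$. By \eqref{eq:calib}, $\rho'$ makes $A$ and $W$ independent given $(X,U)$ and preserves their conditional marginals. Hence
\begin{equation}\label{eq:info}
I(Y;W\mid X,U)\le I(A;W\mid X,U)=\KL(\rho\|\rho')\le\beta.
\end{equation}
For $\beta=\infty$ this bound is trivial.

\emph{Step 3: second moments.} Let $g_t^L=\int\cl_L(a_1)\,U_t(da)$ and $\epsilon_L=P|\psi|^2-P|\cl_L\psi|^2$. Note that $|v-\cl_Lv|^2\le|v|^2-|\cl_Lv|^2$. By Jensen's inequality, \eqref{eq:second}, (a), (b), weak convergence and \eqref{eq:calib},
\[
\limsup_n\ave|g_t(Z_t)-g_t^L|^2\le P|\psi|^2-\E_\rho\int|\cl_La_1|^2U(da)=\epsilon_L .
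\]
Similarly, $\limsup_n\ave|\wt\psi_t-\cl_L\wt\psi_t|^2\le\epsilon_L$. Weak convergence and \eqref{eq:calib} also give
\[
\ave(\cl_L\wt\psi_t-g_t^L)^{\otimes2}\to\E_\rho\var(\cl_L\psi\mid X,U).
\]
Let $L\to\infty$, so that $\epsilon_L\to0$. By the triangle inequality and (a), $\wh R_n\to\E_\rho\var(\psi\mid X,U)$, and the same holds with $\wt\psi_t$ in place of $\psi_t$. By \eqref{eq:info}, this $U$ is feasible for $V_c(\beta;\wh Y_{1:m})$. The statements in probability follow.

\emph{Step 4: expectations.} By \eqref{eq:second},
\[
\one_{\mathcal G_n}\operatorname{tr}\wh R_n\le6\ave|\psi_t|^2+4\cdot\one_{\mathcal G_n}\ave|\wt\psi_t-\psi_t|^2+o(1).
\]
The first term is uniformly integrable, because $\psi\in L^2(P)$ and the densities are at most $2$. The second has mean at most $4\delta_n$. Thus the left side is uniformly integrable, and the bound in expectation follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
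Put $T_n=\one_{\mathcal G_n}T(\psi,g)$. The expansion follows from \eqref{eq:family} and \eqref{eq:lin}. Proposition~\ref{prop:var}, conditionally on the pilot sample, gives $\E T_n=0$ and
\begin{equation}\label{eq:varT}
\var(T_n)\preceq(1-\lambda)Q\psi^{\otimes2}+\lambda\,\E(\one_{\mathcal G_n}\wh R_n).
\end{equation}
Here $Q\psi^{\otimes2}\to\Sigma$ and $\lambda\to1-\pi$. By Lemma~\ref{lem:key} with $\beta=\infty$, the sequence $\var(T_n)$ is bounded, and each limit point is $\preceq\pi\Sigma+(1-\pi)\E\var(\psi\mid X)$. This is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
\emph{Parts (i) and (ii).} For $W=\wh Y_{1:m}$, combine \eqref{eq:varT} with Lemma~\ref{lem:key}. Any other aggregate satisfies $I(Y;W\mid X,U)\le I(Y;\wh Y_{1:m}\mid X,U)$, so $V_c(\beta;\wh Y_{1:m})\le V_c(\beta;W)$. Part (ii) follows from part (i) and Proposition~\ref{prop:V}(i).

\emph{Part (iii).} Take $m=K$ and let $P$ be the law of $(Z,Y)$. Put $\mu=\E(\psi\mid Z)$. Since $g_t$ depends only on earlier units,
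\[
\E(\one_{\mathcal G_n}\operatorname{tr}\wh R_n)=\Pr(\mathcal G_n)\,P|\psi-\mu|^2+\E\{\one_{\mathcal G_n}\ave|g_t(Z_t)-\mu(Z_t)|^2\}.
\]
By Lemma~\ref{lem:key} with $\beta=0$, the left side has limit superior at most $P|\psi-\mu|^2$. Hence the last term tends to zero. Proposition~\ref{prop:var} then gives $T(\psi,g)-T(\psi,\mu)=T(0,g-\mu)=o_p(1)$.

By \eqref{eq:split}, $T(\psi,\mu)$ consists of two independent i.i.d.\ sums. The second is negligible if $\pi=1$, and otherwise $N-n\to\infty$. The central limit theorem and \eqref{eq:identity} give the stated limit.
\end{proof}

\section{Proof of Theorem~\ref{thm:ci}}

Write $\wt O(x)$ for a quantity bounded by a constant times $x$ times a fixed power of $M$. The quantities $\varphi_t$, $\gamma_t$, $d_t$, $v_t$, $v_t^{-1}$ and $\omega_t$ are all $\wt O(1)$, uniformly. Both $v_t$ and $\omega_t$ are determined by the labeled units before $t$. Let $\E_{t-1}$ denote conditioning on these units.

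\emph{Step 1: decomposition.} Put $\varphi=c^\top\wt\psi$ and
\[
D_t=\varphi_t-\lambda\gamma_t(Z_t)-Q(\varphi-\lambda\gamma_t),\qquad
T'=n^{-1/2}\sum_t\omega_tD_t+\lambda\sqrt n(\Pun-Q)\bar\gamma .
\]
Since $\sum_t\omega_t=n_1/\wh\sigma$, the pivot equals
\[
T'+\sqrt{(1-\wh J)_+}\,\zeta+\frac1{\wh\sigma}\Big[\sqrt n\,c^\top\{\wh\theta^\nv-\theta(Q)\}-\frac1{\sqrt n}\sum_t(\varphi_t-Q\varphi)\Big].
\]
The bracket is $o_p(1)$ by Lemma~\ref{lem:lin} and Chebyshev's inequality given the pilot sample. The stopping rule in $\omega_t$ gives $1/\wh\sigma\le1/\sigma_0+M/n_1$. Thus the last term is $o_p(1)$.

\emph{Step 2: the conditional variance.} Order the summands of $T'$ with the labeled units first. They are martingale differences whose conditional variances sum to
\[
J=\frac1n\sum_t\omega_t^2\E_{t-1}D_t^2+\lambda(1-\lambda)\var_Q(\bar\gamma).
\]
By Jensen's inequality and \eqref{eq:identity},
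\[
J\le\frac1n\sum_t\frac{\E_{t-1}d_t}{v_t}=\frac1n\sum_t\frac{d_t}{v_t}+o_p(1),
\]
where the error is a martingale average of variance $\wt O(1/n)$. We have $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Hence, for $n\ge4$,
\[
\log v_{t+1}-\log v_t\ge n^{-1/2}(d_t/v_t-1)-\wt O(1/n).
\]
Summing gives $n^{-1}\sum_t(d_t/v_t-1)\le\wt O(n^{-1/2})$. Therefore $J\le1+o_p(1)$.

Next, $\wh D_t-D_t=Q\varphi-\bar\varphi+\lambda(\Pun-Q)\gamma_t$. Since $\lambda^2/(N-n)\le1/n$, its second moment is $\wt O(1/n)$. The same second-moment bound holds for
\[
n^{-1}\sum_t\omega_t^2(D_t^2-\E_{t-1}D_t^2),\qquad\lambda(\Pun-Q)\bar\gamma,\qquad\lambda(\Pun-Q)\bar\gamma^2 .
\]
Together these give $\E|\wh J-J|=\wt O(n^{-1/2})$.

\emph{Step 3: normality.} Write $\zeta=n^{-1/2}\sum_{i\le n}\zeta_i$ with independent standard normal $\zeta_i$. The variable $J$ is determined by the labeled data. We may therefore append the terms $\sqrt{(1-J)_+/n}\,\zeta_i$ to the martingale. Its conditional variances then sum to $\max(J,1)=1+o_p(1)$. The original terms are $\wt O(n^{-1/2})$, and the appended terms are at most $|\zeta_i|/\sqrt n$ in absolute value. The Lindeberg condition follows, so $T'+\sqrt{(1-J)_+}\,\zeta\convd\calN(0,1)$. Steps 1 and 2 transfer this limit to the pivot.

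\emph{Step 4: length.} If some $\omega_t$ is zero, then $\sum_t\omega_t\ge n_1/\sigma_0$, so $\wh\sigma\le\sigma_0$. Otherwise, Jensen's inequality gives $\wh\sigma^2=(\ave v_t^{-1/2})^{-2}\le\ave v_t$. Also $\sum_t(d_t-v_t)=\sqrt n(v_{n+1}-M^{-2})\ge0$. Hence
\[
\wh\sigma^2\le\ave d_t=\pi c^\top\Sigma c+(1-\pi)\ave\{\varphi_t-\gamma_t(Z_t)\}^2+o_p(1).
\]
Both bounds now follow from Lemma~\ref{lem:key} and $V_c(\beta;\wh Y_{1:m})\le V_c(\beta;W)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Write $\psi$ for $c^\top\psi$. In part (i), put $W=\wh Y_{1:m}$ and $\beta=\alpha$. In part (ii), put $\beta=m\alpha$. Part (i) is trivial if $\sigma_c(\beta;W)=0$. Otherwise, by continuity of $\ell$, it suffices in both parts to prove the bound $\E\ell(\sigma|\zeta|)$ for a fixed $0<\sigma<\sigma_c(\beta;W)$.

We first bound the risk of an analyst who observes $(X,U)$ in place of the predictions. We then construct predictions that are no more useful than $(X,U)$.

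\paragraph{Step 1: a reduced experiment.}
If $\beta=0$, take $U=W$. If $\beta>0$, Proposition~\ref{prop:V} shows that $V_c(\cdot\,;W)$ is left continuous at $\beta$, including at $\beta=\infty$. We can then choose $U$ with $I_0=I(Y;W\mid X,U)<\beta$ and with objective close to the supremum. In either case, writing $B=(X,U)$, we have
\[
\sigma_U^2=\pi\var(\psi)+(1-\pi)\E\var(\psi\mid B)>\sigma^2 .
\]
Let $P_0$ be the law of $(B,Y,W)$; expectations without a subscript refer to $P_0$. Put
\[
f=\cl_L\psi-\E\cl_L\psi,\qquad\phi=f-(1-\pi)\E(f\mid B),\qquad dP_h=(1+h\phi/\sqrt n)\,dP_0 .
\]
Let $\calH_n=\{j/n:j\in\mathbb Z,\ |j|\le n\log n\}$. For large $n$, $P_h$ is a probability law for every $h\in\calH_n$. From now on, a real $h$ is replaced by its nearest point in $\calH_n$. This changes none of the limits below.

In the reduced experiment we observe $(B_i,Y_i)_{i\le n}$ and $(B_i)_{n<i\le N}$ under $P_h$. An unlabeled unit has density $1+h\pi\E(f\mid B)/\sqrt n$, which is constant when $\pi=0$. Since $f$ is bounded, a Taylor expansion gives local asymptotic normality with
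\[
\mathcal J=\E\phi^2+\pi(1-\pi)\var\{\E(f\mid B)\}=\E\var(f\mid B)+\pi\var\{\E(f\mid B)\}.
\]
By Lemma~\ref{lem:lin}, the target $\vartheta_{n,h}=c^\top\theta(P_h)$ has derivative $\dot\vartheta=\E(\phi\psi)$. Both $\mathcal J$ and $\dot\vartheta$ tend to $\sigma_U^2$ as $L\to\infty$. Fix $L$ with $\mathcal J>0$ and $\dot\vartheta^2/\mathcal J>\sigma^2$. Every sequence of randomized estimators in the reduced experiment then satisfies
\begin{equation}\label{eq:lam}
\sup_{\calH\text{ finite}}\liminf_n\max_{h\in\calH}\E_h\ell(\sqrt n|\wh\vartheta-\vartheta_{n,h}|)\ge\E\ell(\sigma|\zeta|).
\end{equation}

If $\beta=0$, let the first $m$ predictions be $W$ and the others be constant. For finitely many $h$, these laws belong to $\calQ_n(P,\kappa)$ for some $\kappa$, so \eqref{eq:lam} proves part (i). Assume from now on that $\alpha>0$.

\paragraph{Step 2: proof of part (i).}
Let $\nu_h(\cdot\mid b)$ be the law of $W$ given $B=b$ under $P_h$. Then
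\begin{equation}\label{eq:nu}
\frac{d\nu_h}{d\nu_0}=\frac{1+h\E(\phi\mid B,W)/\sqrt n}{1+h\E(\phi\mid B)/\sqrt n}.
\end{equation}
Since $I_0<\infty$, the density $q_h(b,y,w)=dP_h(y\mid b,w)/dP_h(y\mid b)$ exists. It satisfies
\[
q_h=q_0\,\frac{d\nu_0}{d\nu_h},\qquad\int q_h(b,y,w)\,\nu_h(dw\mid b)=1,\qquad\E\log q_0=I_0,
\]
and $\log q_0$ is integrable. Fix $\gamma\in(I_0,\beta)$. For fixed $h$, \eqref{eq:nu} gives $\log q_h=\log q_0+O(n^{-1/2})$ uniformly. Also $dP_h^{\otimes n}/dP_0^{\otimes n}$ has bounded second moment. The law of large numbers under $P_0$ therefore implies
\begin{equation}\label{eq:tail}
\epsilon_{n,h}=P_h^{\otimes n}\Big\{\sum_{i\le n}\log q_h(B_i,Y_i,W_i)>n\gamma\Big\}\to0 .
\end{equation}

Let $G=\lfloor K/(m|\calH_n|)\rfloor$, so that $n^{-1}\log G\to\alpha$. Arrange the predictions in slots of size $m$, indexed by $(h',j)\in\calH_n\times\{1,\dots,G\}$. Leftover predictions are constant. Define a law $Q_{h,j}$ for one unit as follows.
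\begin{enumerate}
\item Draw $B$ from its law under $P_h$.
\item Fill each slot $(h',j')$ independently with $W^{h',j'}\sim\nu_{h'}(\cdot\mid B)$.
\item Draw $Y$ from $P_h(\cdot\mid B,W^{h,j})$.
\end{enumerate}
Define $Q_{h,0}$ in the same way, but draw $Y$ from $P_h(\cdot\mid B)$.

Under $Q_{h,j}$ with $j\ge1$, the triple $(B,Y,W^{h,j})$ has law $P_h$. Thus the law of $(Z,Y)$ belongs to $\calQ_n(P,\kappa)$ with $\kappa=(|h|+1)\|\phi\|_\infty$, and its target is $\vartheta_{n,h}$. The second stage does not depend on $h$, because slots are present for every $h'$. Hence, under $Q_{h,0}$, any estimator is a randomized estimator in the reduced experiment, and \eqref{eq:lam} applies to it.

The unlabeled units have the same law under $Q_{h,j}$ and $Q_{h,0}$. The likelihood ratio of the whole sample, including the $B_i$, is therefore
\[
L_j=\prod_{i\le n}q_h(B_i,Y_i,W_i^{h,j}),
\]
whatever the value of $N$. Under $Q_{h,0}$, given $(B_i,Y_i)_{i\le n}$, the $L_j$ are independent with mean one. Split $L_j$ according to whether $L_j\le\exp(n\gamma)$. The lower part has second moment at most $\exp(n\gamma)$. The upper part has mean $\epsilon_{n,h}$, by a change of measure. Centering each part conditionally gives
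\begin{equation}\label{eq:cover}
\E_{Q_{h,0}}\Big|\frac1G\sum_{j\le G}L_j-1\Big|\le\sqrt{\exp(n\gamma)/G}+2\epsilon_{n,h}\to0 .
\end{equation}
So the uniform mixture over $j$ of the sample laws is within $o(1)$ of the sample law under $Q_{h,0}$ in total variation. Since $\ell$ is bounded, the largest risk under the $Q_{h,j}$ is at least the risk under $Q_{h,0}$ minus $o(1)$. This holds simultaneously for finitely many $h$, so \eqref{eq:lam} proves part (i).

\paragraph{Step 3: proof of part (ii).}
Now $I_0<\gamma<m\alpha$, and \eqref{eq:nu} and \eqref{eq:tail} still hold. We split $W$ into $m$ shares, so that $G$ slots generate $G^m$ candidates.

Let $\chi(B,W)=\E(\phi\mid B,W)-\E(\phi\mid B)$. Choose $\varepsilon>0$ with $\varepsilon\|\chi\|_\infty<\min(1,\alpha/2)$. For $\tau\in\{-1,1\}$, define
\[
\nu^\tau(dw\mid b)=\{1+\varepsilon\tau\chi(b,w)\}\,\nu_0(dw\mid b),\qquad
p_h(\tau\mid b)=\frac12\Big[1+\frac{\tau h}{\varepsilon\{\sqrt n+h\E(\phi\mid B=b)\}}\Big].
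\]
These are probability laws for all $h\in\calH_n$ when $n$ is large. By \eqref{eq:nu},
\begin{equation}\label{eq:mix}
\sum_\tau p_h(\tau\mid b)\,\nu^\tau(\cdot\mid b)=\nu_h(\cdot\mid b).
\end{equation}
Choose a measurable $F$ such that $F(b,\tau,\xi)\sim\nu^\tau(\cdot\mid b)$ when $\xi$ is uniform on $[0,1)$.

Define a law $P_h'$ as follows. Draw $B$ under $P_h$, draw $\tau\sim p_h(\cdot\mid B)$, and draw independent uniforms $\xi_1,\dots,\xi_m$. Set $W=F(B,\tau,\xi_1+\dots+\xi_m\bmod1)$, and draw $Y$ from $P_h(\cdot\mid B,W)$. By \eqref{eq:mix}, $(B,Y,W)\sim P_h$.

Let the first prediction encode $(U,\tau,\xi_1)$, and let the $r$th encode $\xi_r$ for $2\le r\le m$. Such encodings exist because every standard Borel space embeds measurably in the uncountable space $\wh{\mathcal Y}$. Let $P$ be the law of $(X,Y,\wh Y_{1:m})$ under $P_0'$. It does not depend on $n$, and $W$ is an aggregate with the required law. For fixed $h$, the conditional densities of $B$, $\tau$ and $Y$ relative to $P_0'$ are each $1+O(n^{-1/2})$ uniformly. The same is then true of $dP_h'/dP_0'$.

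Use the slots of Step 2. Given $B$, fill slot $(h',j)$ with an independent copy of the $m$ predictions under $P_{h'}'$. For $\mathbf j=(j_1,\dots,j_m)\in\{1,\dots,G\}^m$, form a tuple by taking the $r$th prediction from slot $(h,j_r)$. Its aggregate is
\[
W^{h,\mathbf j}=F\Big(B,\ \tau^{h,j_1},\ \sum_{r\le m}\xi_r^{h,j_r}\bmod1\Big).
\]
Define $Q_{h,\mathbf j}$, $Q_{h,0}$ and $L_{\mathbf j}$ as before, with $W^{h,\mathbf j}$ in place of $W^{h,j}$. Under $Q_{h,\mathbf j}$, this tuple has the same joint law with $(X,Y)$ as under $P_h'$. Hence the law of $(Z,Y)$ lies in $\calQ_n(P,\kappa)$ for a $\kappa$ that does not depend on $n$ or $\mathbf j$. It remains to show that $G^{-m}\sum_{\mathbf j}L_{\mathbf j}\to1$ in mean under $Q_{h,0}$.

If $\mathbf j\ne\mathbf j'$, one of the two sums modulo one contains a uniform variable that is absent from the other. The sums are therefore independent. Thus, given all the $B_i$, $Y_i$ and coins $\tau$, the $L_{\mathbf j}$ are pairwise independent. Their conditional means are
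\[
\bar L_{j_1}=\prod_{i\le n}\int q_h(B_i,Y_i,w)\,\nu^{\tau_i^{h,j_1}}(dw\mid B_i).
\]
The truncation argument for \eqref{eq:cover} uses only pairwise independence. It gives
\[
\E_{Q_{h,0}}\Big|G^{-m}\sum_{\mathbf j}L_{\mathbf j}-G^{-1}\sum_{j\le G}\bar L_j\Big|\le\sqrt{\exp(n\gamma)/G^m}+2\epsilon_{n,h}\to0,
\]
because $\gamma<m\alpha$.

Given only $(B_i,Y_i)_{i\le n}$, the $\bar L_j$ are independent, and they have mean one by \eqref{eq:mix}. For large $n$,
\[
d\nu^\tau/d\nu_h\le(1+\varepsilon\|\chi\|_\infty)\{1+O(n^{-1/2})\}\le\exp(\alpha/2).
\]
Since $\int q_h\,d\nu_h=1$, this implies $\bar L_j\le\exp(n\alpha/2)$. Consequently,
\[
\E_{Q_{h,0}}\Big|G^{-1}\sum_{j\le G}\bar L_j-1\Big|\le\sqrt{\exp(n\alpha/2)/G}\to0 .
\]
The mixture is again within $o(1)$ of the sample law under $Q_{h,0}$ in total variation, and \eqref{eq:lam} completes the proof. \qed

\end{document}
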